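# Binary and Noisy Bandit Learnability can be Equivalent to the Continuum Hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

Hanneke and Yang (2023) constructed a class of real-valued reward functions whose bandit learnability is independent of ZFC. Their learner reads real numbers off exact rewards, and they asked whether undecidability survives when rewards are binary, or when they are noisy. We show that it survives both changes. We give an explicit Borel class of binary-valued reward functions that is learnable *if and only if the continuum hypothesis holds*. Under the continuum hypothesis it is learnable with zero queries. Otherwise no learner, with any number of queries, has positive worst-case probability of finding a rewarding arm. The equivalence persists with noise and for regret minimization.

The same method gives binary-valued classes whose learnability is equivalent to $2^{\aleph_0}\le\aleph_\alpha$, for any countable ordinal $\alpha\ge1$, or to any given $\Pi^1_3$ sentence. Here $\Pi^1_3$ cannot be replaced by $\Sigma^1_3$. In these results the arms carry the σ-algebra generated by the rewards. For the Borel σ-algebra we also settle both questions: explicit binary or noisy problems express exactly the $\Sigma^1_2$ sentences, and forcing can change learnability for coanalytic parameter sets but not for analytic ones.

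**Keywords:** Bandits, Undecidability, Learnability, Continuum Hypothesis, Maximin Volume, Noise

## 1. Introduction

One aim of learning theory is to replace the study of individual problems by a single criterion, as the VC dimension does for classification. For bandits, this aim has produced both an impossibility theorem and a series of simple criteria for special cases. This paper shows that the impossibility extends into those cases.

A bandit problem consists of a set $\mathcal X$ of arms and a class $\mathcal F$ of reward functions $\mathcal X\to[0,1]$. A learner pulls arms one at a time and observes their rewards under an unknown $f^\star\in\mathcal F$. The class is *learnable* if, for each $\epsilon>0$, some learner makes a bounded number of pulls and returns an arm $\hat x$ with $\mathbb E f^\star(\hat x)\ge\sup_x f^\star(x)-\epsilon$ for every $f^\star\in\mathcal F$.

Write $\mathfrak c=2^{\aleph_0}$. By a reduction to the EMX problem of Ben-David, Hrubeš, Moran, Shpilka, and Yehudayoff (2019), Hanneke and Yang (2023) obtained a class that is learnable exactly when $\mathfrak c<\aleph_\omega$. This statement is independent of ZFC. Their construction transmits a real-valued sample in a single reward, and they point out that noise destroys it. They close with two open problems:

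*Is bandit learnability always decidable in ZFC for binary rewards? Is it always decidable for noisy rewards?*

There is reason to expect positive answers. Hanneke and Yang (2023, Theorem 4) prove that a binary-valued class is learnable if and only if its *maximin volume*

$$\tilde\sigma_{\mathcal F}=\sup_\mu\ \inf_{f\in\mathcal F\setminus\{\mathbf 0\}}\mu(f=1)\tag{1}$$

is positive, where $\mu$ ranges over probability measures on $\mathcal X$. Hanneke and Wang (2025, Theorem 1) prove that a class is learnable under arbitrary $[0,1]$-valued noisy rewards with means $f^\star(x)$ if and only if

$$\sup_\mu\ \inf_{f\in\mathcal F}\mu\big(f\ge\sup f-\epsilon\big)>0\quad\text{for all }\epsilon\in(0,1).\tag{2}$$

Neither condition involves any interaction with the environment.

**Main Result and Interpretation:** Both answers are negative. We exhibit a binary-valued class whose maximin volume is $1$ under the continuum hypothesis (CH) and $0$ otherwise. Undecidability therefore does not depend on informative rewards or on adaptivity. It already arises in choosing the distribution of the first arm.

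### 1.1. Main Results

We assume throughout that ZFC is consistent, and write $\mathbb N=\{1,2,\dots\}$.

A learner draws a seed $\omega$ from a probability space $(\Omega,\mathcal A,P)$. Its $t$-th arm is a function $x_t(\omega,r_1,\dots,r_{t-1})$ of the seed and the past rewards. With budget $M$, it pulls $x_1,\dots,x_M$ and returns $x_{M+1}$. Hanneke and Yang (2023, footnote 4) allow any σ-algebra on $\mathcal X$ and require the arms to be measurable with respect to it. Criterion (1) holds for each choice. Unless stated otherwise, we use the σ-algebra $\Sigma_{\mathcal F}$ generated by the reward functions. Section 1.3 treats the Borel σ-algebra.

An independence result is of interest only for a concretely described class, since one could otherwise define $\mathcal F$ by cases on CH. We call $\mathcal F=\{f_\theta:\theta\in\Theta\}$ *Borel* if $\mathcal X$ and $\Theta$ are standard Borel spaces and $(\theta,x)\mapsto f_\theta(x)$ is Borel. We call it *explicit* if these objects have computable Borel codes.

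Let $P_*$ and $P^*$ denote inner and outer probability.

**Definition 1** *Let $\mathcal F$ be binary-valued, with $\mathbf 0\notin\mathcal F$.*

- *$\mathcal F$ is* blindly learnable *if for every $\epsilon>0$ there are a probability space and a map $\xi:\Omega\to\mathcal X$ such that, for every $f\in\mathcal F$, $f(\xi)$ is a random variable and $P(f(\xi)=1)\ge1-\epsilon$.*
- *$\mathcal F$ is* strongly unlearnable *if for every probability space, every $k\in\mathbb N$, and arbitrary maps $\xi_1,\dots,\xi_k:\Omega\to\mathcal X$,*
$$\inf_{f\in\mathcal F}P_*\big(\exists i\le k: f(\xi_i)=1\big)=0.$$

*The class* expresses *a statement $\varphi$ if, provably in ZFC, it is blindly learnable when $\varphi$ holds and strongly unlearnable when $\varphi$ fails.*

A blindly learnable class has query complexity zero. A strongly unlearnable class is unlearnable under every σ-algebra on the arms (Theorem 2).

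**Theorem 1** *For $\mathcal X=\mathbb R$, there is an explicit binary-valued class that expresses CH. In particular, its learnability is independent of ZFC. Under CH, the learner's seed can be taken uniform on $[0,1]^2$.*

The class can even be the same set in both models. Starting from a model where CH fails, forcing with countable partial functions from $\omega_1$ to $\mathbb R$ makes CH true and adds no reals. It therefore adds no arms and no reward functions.

**Overview of the Proof:** An arm assigns integer labels to countably many pairs of reals, subject to a sparsity rule. CH holds exactly when all pairs can be labeled at once. The reward tests whether a hidden pair has been labeled, and also applies a small penalty that depends on the label. The penalty costs little to a learner whose random arms are pieces of one global labeling. Conversely, any learner that withstands it must keep each label bounded with substantial probability, and this is enough to prove CH.

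**Undecidability with Noise and for Regret:** Fix distributions $\nu_0,\nu_1$ on $\mathbb R$ with means $0\le b_0<b_1\le1$, and put $\Delta=b_1-b_0$. In the *$(\nu_0,\nu_1)$ model*, pulling $x$ gives an independent draw from $\nu_{f^\star(x)}$. This includes noise-free, Bernoulli and Gaussian rewards.

**Theorem 2** *Consider a binary-valued class in any $(\nu_0,\nu_1)$ model.*

*(a) If it is blindly learnable, it is learnable with zero queries. For each $\epsilon>0$, some learner that ignores all feedback has expected regret at most $\epsilon$ at every horizon, even against an arbitrary sequence $f_1,f_2,\ldots\in\mathcal F$ fixed in advance.*

*(b) If it is strongly unlearnable, every learner with a finite budget has worst-case expected suboptimality $\Delta$. Every learner has worst-case expected regret $\Delta T$ at horizon $T$.*

**Corollary 1** *There is an explicit class of functions $\mathbb R\to\{1/3,2/3\}$ for which each of the following is equivalent to CH: learnability without noise, learnability with arbitrary noise, no-regret learnability, and no-regret learnability against oblivious adversaries.*

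### 1.2. Results for Other Set-Theoretic Statements

The threshold $\aleph_1$ can be moved to any $\aleph_\alpha$ with countable index $\alpha\ge 1$.

**Theorem 3** *For every countable ordinal $\alpha\ge1$, there is a binary-valued Borel class that expresses $\mathfrak c\le\aleph_\alpha$. It is explicit when $\alpha$ is computable.*

Since $\mathfrak c\ne\aleph_\omega$ by König's theorem, the case $\alpha=\omega$ recovers the threshold of Hanneke and Yang, now with binary rewards.

Fixing cardinal arithmetic does not remove the independence. Recall that a $\Pi^1_3$ sentence has the form $\forall r\,\exists w\,\forall b\,\psi$, with real quantifiers and arithmetical $\psi$. The $\Sigma^1_3$ sentences are their negations, and $\Sigma^1_2$ sentences have the form $\exists w\,\forall b\,\psi$.

**Theorem 4** *Every $\Pi^1_3$ sentence is expressed by an explicit binary-valued class. In contrast, some $\Sigma^1_3$ sentence is not provably equivalent to the learnability of any explicit binary-valued class.*

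For example, "every real is constructible" is $\Pi^1_3$. It holds in Gödel's model $L$ and fails after adding one Cohen real. Thus the learnability of the corresponding class is independent of ZFC together with the generalized continuum hypothesis.

### 1.3. Results for Borel Randomization

The learner in Theorem 1 has measurable rewards, but its arm is not a Borel random variable. Part (a) below shows that this is unavoidable. Parts (b) and (c) show that the two open problems have negative answers under the Borel convention as well.

**Theorem 5** *Give the arms their Borel σ-algebra.*

*(a) For an explicit class, learnability with arbitrary noise is a $\Sigma^1_2$ statement. So is noise-free learnability if the class is binary-valued. This remains true if $\Theta$ is restricted to an analytic ($\Sigma^1_1$) subset. Hence forcing cannot change these statements.*

*(b) Every $\Sigma^1_2$ sentence is expressed by an explicit binary-valued class, with a Borel measurable blind learner.*

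*(c) There is a binary-valued class, explicit except that $\Theta$ is coanalytic ($\Pi^1_1$), that is unlearnable in $L$ and learnable after adding one Cohen real. This holds for every σ-algebra containing the Borel sets.*

Part (b) includes arithmetical sentences undecidable in ZFC, such as Rosser's sentence.

### 1.4. An Example

We now describe the class of Theorem 1. Let $\mathcal T$ be the family of finite unions of bounded open intervals with rational endpoints that have Lebesgue measure at most $1$. This family is countable, and every finite set of reals lies in one of its members. A *penalty* is a sequence $\tau=(\tau_n)_{n\in\mathbb N}$ in $\mathcal T$ with all but finitely many terms empty. There are countably many penalties.

**Example 1** *A* table *is a real array $a=(a_{i,n})_{i\ge1,n\ge0}$. For $u\in\mathbb R$ and $n\ge1$, put $a(u,n)=a_{i,n}$, where $i$ is least with $a_{i,0}=u$. Leave $a(u,n)$ undefined if there is no such $i$. With $\min\emptyset=\infty$, let*

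$$Z(a,(u,v))=\min\{n\ge1: a(u,n)=v\ \text{ or }\ a(v,n)=u\}.$$

*An arm is a pair $(a,\rho)$ of a table and a real number. For $u,v\in\mathbb R$ and a penalty $\tau$, the reward $f_{u,v,\tau}(a,\rho)$ is $1$ if $n=Z(a,(u,v))$ is finite and $\rho\notin\tau_n$. Otherwise it is $0$.*

This class has two real parameters and one integer parameter. Like all our arm spaces, its arm space can be identified with $\mathbb R$ by a Borel isomorphism.

### 1.5. Relation to Characterizations of Bandit Learnability

Besides (1) and (2), Chen et al. (2024) characterize stochastic bandit learnability by a fractional covering number, which is the reciprocal of the quantity in (2). Hanneke and Wang (2026) treat adversarial noisy bandits by applying (2) to the convex hull of the class. Our results are compatible with these theorems: ZFC proves the criteria correct, but cannot always evaluate them. Brukhim, Pacchiano, Dudík, and Schapire (2025) rule out characterizations by dimensions of finite character. Their argument uses an arm whose exact reward names the optimal arm, and it does not concern independence.

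### 1.6. Comparisons to Other Works on Learnability Under ZFC

The closest result is Theorem 1 of Hanneke and Yang (2023). Their learner's arm has finite support for each target, so it is measurable for any σ-algebra. By Theorem 5(a), this feature cannot be retained in a forcing proof for an explicit binary-valued class. Hart (2019) showed that the EMX learners underlying their result cannot be Borel functions of the data.

Ben-David, Mansouri, and Mehrotra (2026) prove independence for deterministic proper positive-only learning on a domain of size $\aleph_\omega$. Caro (2021) and Sterkenburg (2022) encode undecidable arithmetical statements in PAC learnability, and Theorem 5(b) is in that tradition. We know of no earlier explicit bandit problem whose learnability is equivalent to CH itself.

Several of our ingredients are classical. The combinatorics of Example 1 is that of Sierpiński (1934). Random initial segments of a well-order of type $\omega_1$ appear in Durst and Dudley (1981) and Freiling (1986). Section 5 uses a free-set argument in the style of Kuratowski (1951), together with the familiar idea of bounding a cardinal by iterating initial segments.

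## 2. Outline of the Proof of Undecidability

Suppose the reward in Example 1 were simply $\mathbb 1[Z(a,(u,v))<\infty]$. Then any countably many reward functions would share an optimal arm. This alone makes a class blindly learnable in ZFC, because there is a probability space carrying a countable set that contains each given point almost surely. Such a learner labels each countable set separately, and its labels need not fit together.

The real coordinate $\rho$, which we call the *tag*, excludes this learner. If the hidden pair almost surely has one label, a uniform tag in $[0,1/\epsilon]$ is penalized with probability at most $\epsilon$. If instead the label is arbitrarily large on sets of large outer probability, we can assign different members of $\mathcal T$ to disjoint blocks of labels until nearly all the learner's tags are covered. This gliding-hump argument works for any finite list of arms and assumes no measurability.

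A successful learner thus yields a finitely additive distribution on tables under which each label is bounded with probability bounded away from zero. If CH fails, one bound serves for all edges of an arbitrarily large complete bipartite graph. A table can give small labels to only linearly many of those edges, a contradiction.

### 2.1. Outline of the Paper

Section 3 gives the general reduction and proves Theorem 1. Section 4 treats noise and regret. Section 5 proves Theorems 3 and 4, and Section 6 proves Theorem 5. Section 7 lists open problems.

## 3. Equivalence to the Continuum Hypothesis

### 3.1. Constructing Bandit Problems from Labeling Systems

**Definition 2** *A* labeling system *consists of nonempty sets $A,Y$ and a map $Z:A\times Y\to\mathbb N\cup\{\infty\}$ such that each $Z_y=Z(\cdot,y)$ is finite somewhere. Its bandit problem has arms $A\times\mathbb R$ and reward functions*

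$$f_{y,\tau}(a,\rho)=\mathbb 1\big[Z_y(a)<\infty\text{ and }\rho\notin\tau_{Z_y(a)}\big],$$

*indexed by $y\in Y$ and penalties $\tau$.*

None of these functions is identically zero. We use three further terms.

- A map $z:Y\to\mathbb N$ is *locally realizable* if for each countable $S\subseteq Y$ there is $a_S\in A$ with $Z_y(a_S)=z(y)$ for all $y\in S$.
- The system is *directed* if for all $y_1,y_2$ there is $y$ such that $Z_{y_1}$ and $Z_{y_2}$ are bounded by a finite constant on each set $\{Z_y\le N\}$.
- A *charge* on $A$ is a finitely additive probability defined on all subsets of $A$.

**Theorem 6** *Let $\mathcal F$ be the class of a labeling system.*

*(i) If some $z:Y\to\mathbb N$ is locally realizable, then $\mathcal F$ is blindly learnable. If also CH holds and $|Y|\le\mathfrak c$, the seed can be uniform on $[0,1]^2$.*

*(ii) If $\mathcal F$ is not strongly unlearnable, there are a charge $Q$ on $A$ and $\delta>0$ with*

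$$\lim_{N\to\infty}Q(Z_y\le N)\ge\delta\qquad\text{for every }y\in Y.\tag{3}$$

*(iii) If the system in (ii) is directed, one can take $\delta=1$.*

We call a charge satisfying (3) with $\delta=1$ *tight*.

The proof uses three standard facts. Outer probability is continuous along increasing sequences of arbitrary sets. It satisfies $P^*(B)=\sum_jP^*(B\cap D_j)$ for every countable measurable partition $(D_j)$. Finally, by the Hahn–Banach theorem, every probability measure extends to a charge. We also need the following known extension result, whose short proof we include.

**Lemma 1 (Bierlein, 1962)** *For any probability space $(\Omega,\mathcal A,P)$ and any map $J:\Omega\to\mathbb N$, the measure $P$ has a countably additive extension for which $J$ is measurable.*

**Proof** Choose increasing measurable hulls $H_j$ of the sets $\{J\le j\}$. Thus $H_j\supseteq\{J\le j\}$, and every measurable subset of $H_j\setminus\{J\le j\}$ is null. With $H_0=\emptyset$, the sets $D_j=H_j\setminus H_{j-1}$ partition $\Omega$.

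If $E\in\mathcal A$ misses $\{J=j\}$, then $E\cap D_j\subseteq H_j\setminus\{J\le j\}$, so $P(E\cap D_j)=0$. Applying this to symmetric differences and to intersections shows that

$$P'\Big(\bigcup_j\big(E_j\cap\{J=j\}\big)\Big)=\sum_jP(E_j\cap D_j),\qquad E_j\in\mathcal A,$$

is well defined and countably additive. Its domain is the σ-algebra generated by $\mathcal A$ and $J$, and it extends $P$. ■

**Proof of Theorem 6** *(i)* We first construct a probability space $\Omega_0$ carrying a countable set $S\subseteq Y$ such that each fixed $y$ belongs to $S$ almost surely.

Let $\Omega_0$ consist of the countable subsets of $Y$. Call a subset of $\Omega_0$ *large* if it contains $\{S:S\supseteq S_0\}$ for some countable $S_0$. Large sets are nonempty and closed under countable intersections. Hence the large sets and their complements form a σ-algebra, and giving the large sets probability $1$ defines the required measure.

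If CH holds and $|Y|\le\mathfrak c$, we may instead take $\Omega_0=[0,1]$ with Lebesgue measure. Fix a well-order $\preceq$ of $[0,1]$ of type $\omega_1$ and an injection $\iota:Y\to[0,1]$. The set $S(s)=\{y:\iota(y)\preceq s\}$ is countable, and each $y$ lies in it for all but countably many $s$.

In either case, let $t$ be an independent uniform point of $[0,1]$. On the completed product space put $\xi=(a_S,t/\epsilon)$. For each $y$ and $\tau$, almost surely

$$f_{y,\tau}(\xi)=\mathbb 1[t/\epsilon\notin\tau_{z(y)}].$$

So $f_{y,\tau}(\xi)$ is measurable. It equals $1$ with probability at least $1-\epsilon$, since $\tau_{z(y)}$ has Lebesgue measure at most $1$.

*(ii)* By assumption there are $\delta_0>0$ and maps $\xi_i=(a_i,\rho_i)$, $i\le k$, on a probability space such that

$$P^*\big(f(\xi_i)=0\text{ for all }i\big)\le1-\delta_0\qquad\text{for every }f\in\mathcal F.\tag{4}$$

Enumerate $\mathcal T=\{T_1,T_2,\dots\}$. Let $J(\omega)$ be the least $j$ such that $T_j$ contains all $k$ tags $\rho_i(\omega)$. Extending $P$ cannot increase outer probabilities, so by Lemma 1 we may assume $J$ is measurable.

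Fix $y\in Y$ and define

$$U_N=\{\omega:Z_y(a_i(\omega))>N\text{ for all }i\},\qquad q_j=\inf_N P^*\big(U_N\cap\{J=j\}\big).$$

The sets $U_N$ decrease, and dominated convergence gives $\lim_NP^*(U_N)=\sum_jq_j$. We claim that this sum is at most $1-\delta_0$.

Fix $m\in\mathbb N$ and $\eta>0$. We choose integers $0=N_0<N_1<\dots<N_m$ in turn. Given $N_{j-1}$, consider

$$V_j=\{J=j\}\cap\big\{Z_y(a_i)\in(N_{j-1},N_j]\cup\{\infty\}\text{ for all }i\big\}.$$

As $N_j\to\infty$, this set increases to $\{J=j\}\cap U_{N_{j-1}}$. We can therefore choose $N_j$ with $P^*(V_j)\ge q_j-\eta$.

Define a penalty by $\tau_n=T_j$ for $N_{j-1}<n\le N_j$, and $\tau_n=\emptyset$ for $n>N_m$. On $V_j$, each $\xi_i$ either has label $\infty$, or has a label $n$ with $\rho_i\in T_j=\tau_n$. In both cases $f_{y,\tau}(\xi_i)=0$. By (4) and the measurability of $J$,

$$1-\delta_0\ \ge\ P^*\Big(\bigcup_{j\le m}V_j\Big)=\sum_{j\le m}P^*(V_j)\ \ge\ \sum_{j\le m}q_j-m\eta.$$

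Letting $\eta\to0$ and then $m\to\infty$ proves the claim.

Now extend $P$ to a charge $\tilde P$ on $\Omega$, and put $Q(B)=\frac1k\sum_i\tilde P(a_i\in B)$. This does not depend on $y$. For every $y$,

$$k\,Q(Z_y\le N)\ge\tilde P(\Omega\setminus U_N)\ge1-P^*(U_N).$$

Thus (3) holds with $\delta=\delta_0/k$.

*(iii)* Each set function $Q_y(B)=\lim_NQ(B\cap\{Z_y\le N\})$ is finitely additive, with total mass at least $\delta$. By directedness, for any $y_1,y_2$ there is $y$ with $Q_y\le Q_{y_1}$ and $Q_y\le Q_{y_2}$. Hence $Q'(B)=\inf_yQ_y(B)$ is the limit of a decreasing net of finitely additive set functions, and is itself finitely additive. Moreover $Q'(A)\ge\delta$, and for every $y$,

$$Q'(Z_y>N)\le Q_y(Z_y>N)=Q_y(A)-Q(Z_y\le N)\longrightarrow0.$$

So $Q'/Q'(A)$ is a tight charge. ■

### 3.2. The Class of Tables

**Proof of Theorem 1** Example 1 is the class of a labeling system in which $A$ is the set of tables and $Y=\mathbb R^2$. Its definition quantifies only over integers, so it is explicit.

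Assume CH, and let $\preceq$ well-order $\mathbb R$ in type $\omega_1$. For each $u$, let $g(u,1),g(u,2),\dots$ list $\{v:v\preceq u\}$, with repetitions allowed. Then

$$z(u,v)=\min\{n:g(u,n)=v\text{ or }g(v,n)=u\}$$

is always finite. Given a countable $S\subseteq\mathbb R^2$, choose $a_{1,0},a_{2,0},\dots$ to include all coordinates of points of $S$, and put $a_{i,n}=g(a_{i,0},n)$. This table realizes $z$ on $S$. Theorem 6(i) gives the required learner.

Now assume CH fails, and suppose the class is not strongly unlearnable. By Theorem 6(ii), there are a charge $Q$, a number $\eta>0$, and integers $N(u,v)$ such that

$$Q\big(Z_{(u,v)}\le N(u,v)\big)\ge\eta\qquad\text{for all }u,v\in\mathbb R.$$

Take $U,V\subseteq\mathbb R$ of sizes $\aleph_1$ and $\aleph_2$. For each $v\in V$, the function $N(\cdot,v)$ takes some value $N_v$ infinitely often on $U$. After shrinking $V$ to a subset of size $\aleph_2$, we may assume that all $N_v$ equal one integer $N$.

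Fix an integer $m>2N/\eta$. For each $v\in V$, choose an $m$-element set $U_v\subseteq U$ on which $N(\cdot,v)=N$. There are only $\aleph_1$ possible choices. Hence there is an $m$-element set $V'\subseteq V$ on which $U_v$ equals one set $U'$. In particular, $N(u,v)=N$ throughout $U'\times V'$.

For any table $a$, a pair in $U'\times V'$ with label at most $N$ has the form $(u,a(u,n))$ or $(a(v,n),v)$ with $n\le N$. There are at most $2mN$ such pairs. By finite additivity,

$$\eta m^2\le\sum_{(u,v)\in U'\times V'}Q\big(Z_{(u,v)}\le N\big)\le2mN,$$

contradicting the choice of $m$.

The class therefore expresses CH. By Theorem 2, proved next, it is learnable exactly when CH holds. Independence follows from the theorems of Gödel and Cohen (see Jech, 2003). ■

## 4. Undecidability with Noise and for No-Regret Learning

**Proof of Theorem 2** *(a)* Returning the arm $\xi$ of Definition 1 gives expected suboptimality at most $\Delta\epsilon\le\epsilon$. For regret, pull at time $t$ an independent such arm with failure probability at most $\epsilon2^{-t}$. For any $f_t\in\mathcal F$, its expected reward is at least $b_1-\epsilon2^{-t}$, while no arm has mean above $b_1$. Summing over $t$ gives the bound.

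*(b)* Adjoin to the seed independent variables $\zeta_{t,j}\sim\nu_j$, for $t\in\mathbb N$ and $j\in\{0,1\}$. Realize the reward of an arm $x$ pulled at time $t$ as $\zeta_{t,f^\star(x)}$. For $t\le k$, define

$$\xi_t=x_t(\omega,\zeta_{1,0},\dots,\zeta_{t-1,0}).$$

These maps do not depend on $f^\star$. Given $\eta>0$, strong unlearnability supplies $f^\star$ such that $f^\star(\xi_1)=\dots=f^\star(\xi_k)=0$ with outer probability at least $1-\eta$. On this set, induction on $t$ shows that the learner's actual arms are $\xi_1,\dots,\xi_k$, all of mean $b_0$.

Whenever the expectations are defined, taking $k=M+1$ gives expected suboptimality at least $(1-\eta)\Delta$. Taking $k=T$ gives expected regret at least $(1-\eta)\Delta T$. Now let $\eta\to0$. ■

**Proof of Corollary 1** Use $\{(1+f)/3:f\in\mathcal F\}$, with $\mathcal F$ from Theorem 1. Under CH, the learners of Theorem 2(a) ignore feedback, so they work under every noise distribution. If CH fails, Theorem 2(b) applies with either exact or Bernoulli rewards, and with a target that is constant over time. ■

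## 5. Beyond the Continuum Hypothesis

### 5.1. Every Countably Indexed Aleph

Fix a countable ordinal $\alpha\ge1$. Let $\Lambda$ be the countable well-ordered set $\{0,1,2,\dots,\aleph_0,\dots,\aleph_\alpha\}$ of cardinals up to $\aleph_\alpha$. In the definition of the class, its infinite members serve only as ordered symbols. Write $\mathrm{Seq}(D)$ for the finite sequences of distinct elements of $D$, write $\langle\rangle$ for the empty sequence, and write $su$ for $s$ followed by $u$.

**Definition 3** *A* certificate *on $D$ is a partial map $\ell:\mathrm{Seq}(D)\to\Lambda$ satisfying the following conditions, where $D_s=\{u\in D:\ell(su)\text{ is defined}\}$.*

*(C1) $\ell(\langle\rangle)=\aleph_\alpha$ and $D_{\langle\rangle}=D$.*

*(C2) If $\ell(s)$ is finite, then $|D_s|\le\ell(s)$.*

*(C3) If $\ell(s)$ is infinite, then $\ell(su)<\ell(s)$ for all $u\in D_s$, and any distinct $u,v\in D_s$ satisfy $v\in D_{su}$ or $u\in D_{sv}$.*

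The restriction of a certificate to a subset of $D$ is again a certificate.

**Lemma 2** *Every set $D$ with $|D|\le\aleph_\alpha$ carries a certificate.*

**Proof** Start with (C1) and proceed by recursion on the length of $s$, maintaining $|D_s|\le\ell(s)$. Well-order $D_s$ in order type $|D_s|$. For $u\in D_s$, let $D_{su}$ be the set of strict predecessors of $u$, and put $\ell(su)=|D_{su}|$. Then $\ell(su)<|D_s|\le\ell(s)$, and (C2) and (C3) follow. ■

We now define a labeling system. An element $a\in A$ consists of an injection $\mathbb N\to\mathbb R$ and a certificate on $\mathbb N$. It induces a certificate $\ell_a$ on the range of the injection. We regard $\ell_a$ as undefined on sequences that leave this range.

Let $Y$ be the set of nonempty finite subsets of $\mathbb R$. There are countably many certificates on the sets $\{1,\dots,n\}$, $n\in\mathbb N$, and we number them injectively. If $y$ lies in the range of $a$, restrict $\ell_a$ to $y$ and identify $y$ with $\{1,\dots,|y|\}$ in increasing order. Let $Z_y(a)$ be the number of the resulting certificate. Otherwise put $Z_y(a)=\infty$.

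By Lemma 2, each $Z_y$ is finite somewhere. The system is directed, because the certificate on $y_1\cup y_2$ determines those on $y_1$ and $y_2$. Its class is Borel, and is explicit when $\Lambda$ is computably presented.

**Lemma 3** *If this system has a tight charge $Q$, then $\mathfrak c\le\aleph_\alpha$.*

**Proof** For $s\in\mathrm{Seq}(\mathbb R)$, $\lambda\in\Lambda$ and $\eta>0$, put

$$B(s,\lambda,\eta)=\big\{u\in\mathbb R:\ Q\big(\ell_a(s)=\lambda\text{ and }\ell_a(su)\text{ is defined}\big)\ge\eta\big\}.$$

We claim that this set is finite when $\lambda$ is finite, and has size at most $\lambda$ when $\lambda$ is infinite. This suffices, since tightness and (C1) give $B(\langle\rangle,\aleph_\alpha,1)=\mathbb R$.

We argue by induction on $\lambda$, simultaneously for all $s$ and $\eta$. Write $B=B(s,\lambda,\eta)$, and let $E_u$ be the event in its definition. If $\lambda$ is finite, (C2) says that each $a$ lies in at most $\lambda$ of the events $E_u$. Hence $|B|\le\lambda/\eta$.

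Let $\lambda$ be infinite, and suppose $|B|>\lambda$. Fix an integer $m\ge2/\eta$ and put $\gamma=1/(4m^2)$. For $u\in B$, apply tightness to the set of entries of $su$. Together with (C3), this gives a nonempty finite set $\Lambda_u$ of symbols below $\lambda$ such that

$$Q\big(E_u\cap\{\ell_a(su)\notin\Lambda_u\}\big)\le\gamma.$$

Define

$$H(u)=\bigcup_{\lambda'\in\Lambda_u}B\big(su,\lambda',\gamma/|\Lambda_u|\big).$$

By induction, $|H(u)|<\lambda$. For $v\notin H(u)$, splitting according to the value of $\ell_a(su)$ gives

$$Q\big(E_u\cap\{\ell_a(suv)\text{ is defined}\}\big)\le2\gamma.\tag{5}$$

Choose disjoint sets $B_1,\dots,B_m\subseteq B$ of size $\lambda$ in turn, so that $B_j$ misses $H(u)$ for every $u\in B_1\cup\dots\cup B_{j-1}$. This is possible because each step excludes at most $\lambda$ points. Then choose $u_m,u_{m-1},\dots,u_1$, in that order, with

$$u_i\in B_i\setminus\bigcup_{j>i}H(u_j).$$

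Each such choice excludes fewer than $\lambda$ points. The $u_i$ are distinct, and $u_j\notin H(u_i)$ whenever $i\ne j$.

On $E_{u_i}\cap E_{u_j}$, condition (C3) says that $\ell_a(su_iu_j)$ or $\ell_a(su_ju_i)$ is defined. So (5) gives $Q(E_{u_i}\cap E_{u_j})\le4\gamma$. By Bonferroni's inequality,

$$1\ge Q\Big(\bigcup_iE_{u_i}\Big)\ge m\eta-4\gamma\binom m2\ge2-\frac12,$$

a contradiction. ■

**Proof of Theorem 3** If $\mathfrak c\le\aleph_\alpha$, take a certificate on $\mathbb R$ and let $z(y)$ be the number of its restriction to $y$. For countable $S\subseteq Y$, the restriction to a countably infinite set containing $\bigcup S$ realizes $z$ on $S$. Theorem 6(i) gives blind learnability.

Conversely, if the class is not strongly unlearnable, Theorem 6(iii) gives a tight charge. Lemma 3 then yields $\mathfrak c\le\aleph_\alpha$. ■

### 5.2. Projective Sentences

Let $\mathcal N=\mathbb N^{\mathbb N}$, ordered pointwise, and write $w|n=(w_1,\dots,w_n)$.

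**Proof of Theorem 4** By the standard normal form (Jech, 2003, Chapter 25), a $\Pi^1_3$ sentence is provably equivalent to one of the form

$$\varphi:\qquad\forall r\in\mathcal N\ \exists w\in\mathcal N\ \forall b\in\mathcal N\ \exists n\in\mathbb N\ R(r|n,w|n,b|n),$$

with $R$ computable. We may assume that $R$ holds whenever $b_1\ne w_1$. To arrange this, give $w$ and $b$ new first coordinates, accept if these differ, and otherwise apply the original relation to the remaining coordinates. This does not change the truth of $\varphi$.

For $h\in\mathcal N$, let $d(r,w,h)$ be the least $n$ such that every $b\le h$ satisfies $R(r|j,w|j,b|j)$ for some $j\le n$. Put $d=\infty$ if there is no such $n$. This quantity is nondecreasing in $h$. For fixed $r,h$, whether $d\le n$ depends only on $w|n$.

Let $A$ consist of all sequences of pairs $(r^i,w^i)\in\mathcal N^2$. Write $a(r)=w^i$ for the least $i$ with $r^i=r$, if there is one. Let $Y=\mathcal N\times\mathcal N\times\mathbb N$, and define

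$$Z_{(r,h,m)}(a)=\max\{d(r,a(r),h),\ a(r)_1,\dots,a(r)_m\},$$

with value $\infty$ if $a(r)$ is undefined. Taking $a(r)_1>h_1$ makes $d=1$, so this is a labeling system. Its class is explicit.

Suppose $\varphi$ holds, and choose a witness $w(r)$ for every $r$. Compactness of $\{b:b\le h\}$ makes $d(r,w(r),h)$ finite. Substituting $w(r)$ for $a(r)$ in the definition of $Z$ therefore gives a locally realizable map $Y\to\mathbb N$. The class is blindly learnable.

Suppose instead that $\varphi$ fails at $r$, and that the class is not strongly unlearnable. Then neither is the subclass given by $Y_r=\{r\}\times\mathcal N\times\mathbb N$. This subsystem is directed, since $Z$ is nondecreasing in $h$ and $m$. Let $Q$ be a tight charge for it.

For a finite sequence $\sigma$, put $p(\sigma)=Q(a(r)\text{ extends }\sigma)$. Tightness gives $\sum_{\sigma\in\mathbb N^m}p(\sigma)=1$ for every $m$. Finite additivity gives $p(\sigma)\ge\sum_jp(\sigma j)$, and summing over $\sigma\in\mathbb N^m$ shows that equality holds. By Kolmogorov's extension theorem, some Borel probability measure $\mu$ on $\mathcal N$ has these cylinder probabilities.

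For $C\subseteq\mathbb N^m$, we have $Q(a(r)|m\in C)\ge\mu(w|m\in C)$. The same holds for the complement of $C$, so again equality holds. Tightness now implies

$$\lim_{n\to\infty}\mu\big(w:d(r,w,h)\le n\big)=1\qquad\text{for every }h\in\mathcal N.\tag{6}$$

We contradict (6) by the usual capacitability argument. Since $\varphi$ fails at $r$, every $w$ has a *refutation*: a $b$ for which $R(r|n,w|n,b|n)$ fails for all $n$. Given $h_1,\dots,h_n$, let $W_n$ be the set of $w$ having a refutation with $b_i\le h_i$ for all $i\le n$. Then $W_0=\mathcal N$, and $W_n$ increases to $W_{n-1}$ as $h_n\to\infty$. We can therefore choose $h$ recursively so that $\mu^*(W_n)>1/2$ for all $n$.

If $b$ witnesses $w\in W_n$, then $(b_1,\dots,b_n,1,1,\dots)\le h$ shows that $d(r,w,h)>n$. This contradicts (6), and proves the first assertion.

For the second assertion, we show that an explicit binary-valued class that is learnable after adding a random real was already learnable in the ground model. We use the standard properties of Borel codes and random forcing (Jech, 2003, Chapters 25 and 26).

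By criterion (1), some Borel set $K\subseteq[0,1]$ of positive measure forces the following, for a name $\dot\mu$ and a rational $\delta>0$: $\dot\mu$ is a probability measure on $\Sigma_{\mathcal F}$, and $\dot\mu(f=1)\ge\delta$ for every nonzero $f\in\mathcal F$.

Work in the ground model. Each $B\in\Sigma_{\mathcal F}$ is Borel. Let $B^\dagger$ be the set with the same code in the extension. This operation is independent of the code, and preserves nonemptiness, complements and countable unions. It sends each generator $\{f_\theta=1\}$ to the corresponding generator. Thus $B^\dagger$ lies in the domain of $\dot\mu$.

The name for the real number $\dot\mu(B^\dagger)$ is represented by a measurable function $g_B:K\to[0,1]$. Borel relations among countably many such reals that are forced by $K$ hold almost everywhere on $K$. In particular, almost everywhere:

- $g_{\mathcal X}=1$;
- $g_{\bigcup_nB_n}=\sum_ng_{B_n}$, for each given disjoint sequence $(B_n)$;
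- $g_{\{f=1\}}\ge\delta$, for each given nonzero $f\in\mathcal F$.

Averaging $g_B$ over $K$ therefore defines a ground-model probability measure on $\Sigma_{\mathcal F}$ that witnesses $\tilde\sigma_{\mathcal F}\ge\delta$.

The $\Sigma^1_3$ sentence "some real is not constructible" is false in $L$ and true after adding a random real to $L$. It is therefore not provably equivalent to the learnability of any explicit binary-valued class. ■

## 6. Learners with Borel Randomization

**Proof of Theorem 5** *(a)* Condition (2) holds if and only if there are Borel probability measures $\mu_n$ and integers $k_n\ge1$ such that

$$\forall n\ \ \forall\theta\in\Theta\ \ \forall x\in\mathcal X:\qquad\mu_n\big(x':f_\theta(x')\ge f_\theta(x)-1/n\big)\ge1/k_n.\tag{7}$$

Here we use continuity from above to pass from the values $f_\theta(x)$ to their supremum. For binary-valued classes, (2) is equivalent to positivity of (1), so (7) covers both cases.

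The sequence $(\mu_n,k_n)$ is coded by one real. The measure of a section of a Borel set is a Borel function of the measure and the parameter (Kechris, 1995, Theorem 17.25), effectively in the code (Kechris, 1973). Since $\Theta$ is $\Sigma^1_1$, condition (7) is $\Pi^1_1$ in that real. Learnability is therefore $\Sigma^1_2$. By Shoenfield's absoluteness theorem (Jech, 2003, Chapter 25), a $\Sigma^1_2$ sentence has the same truth value in a model of ZFC and in each of its forcing extensions.

*(b)* Regard the sentence as a $\Pi^1_3$ sentence with a dummy variable $r$. Use the subsystem $Y_r$ of Section 5.2, with $r=(1,1,\dots)$. If the sentence is false, the argument there shows that this subclass is strongly unlearnable.

If the sentence is true, fix $a$ with $a(r)$ equal to a witness. Then $Z_y(a)<\infty$ for every $y\in Y_r$. With $\rho$ uniform on $[0,1/\epsilon]$, the Borel random arm $(a,\rho)$ has reward $1$ with probability at least $1-\epsilon$ for every target.

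*(c)* Let $\mathcal X=\mathcal N$, and for $g\in\mathcal N\cap L$ put $f_g(x)=\mathbb 1[x\not\le g]$. The set $\mathcal N\cap L$ is $\Sigma^1_2$, so it is the projection of a $\Pi^1_1$ set $\Theta\subseteq\mathcal N^2$. Parametrize the class by $\Theta$, ignoring the second coordinate.

In $L$, every $g$ occurs. Given a probability measure $\mu$ defined on at least the Borel sets, and $\eta>0$, choose $g_n$ with $\mu(x_n>g_n)\le\eta2^{-n}$. Then $f_g\neq\mathbf 0$ and $\mu(f_g=1)\le\eta$. The maximin volume is zero, so the class is unlearnable.

Now let $c\in\mathcal N$ be Cohen generic over $L$. For each $g\in\mathcal N\cap L$, the set $\{x:x\not\le g\}$ is dense, open and coded in $L$, so it contains $c$. In $L[c]$, the learner that always returns $c$ is optimal for every target. ■

## 7. Open Problems

Two questions remain about how much further the constructions can be simplified.

**Classes of Finite VC Dimension:** Our penalties can cover any finite set of tags, and this gives the resulting classes infinite VC dimension.

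*Can forcing change the learnability of an explicit binary-valued class of finite VC dimension?*

**Learners with Finitely Many Coin Flips:** By Theorem 5(a), CH cannot be equivalent to Borel learnability for an explicit binary-valued class. That argument does not apply to exact real-valued rewards, where Hanneke and Yang reach the threshold $\aleph_\omega$ with finitely supported randomization.

*Is there an explicit real-valued class that is learnable with finitely supported randomization if and only if CH holds?*
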